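\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\R}{\mathbb{R}}

\title{Quadratic Moreau envelopes and generalized linear-quadratic functions: a proof without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of a theorem of Planiden and Wang: a proper, lower semicontinuous, convex function on $\R^n$ has a quadratic Moreau envelope exactly when it is generalized linear-quadratic, and an explicit formula recovers the function from the envelope. Both directions of the formula are read off from one Taylor expansion of a quadratic polynomial. Only linear algebra and the definition of lower semicontinuity are used. The characterization of quadratic envelopes by nonexpansiveness and the stability of the class under epiconvergence follow as corollaries.
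\end{abstract}

\noindent\textbf{AMS Subject Classification:} Primary 52A41, 47A06; Secondary 47H05.

\noindent\textbf{Keywords:} generalized linear-quadratic function, linear relation, maximally monotone, Moreau envelope, nonexpansive.

\section{Introduction}\label{sec:intro}

The Moreau envelope \cite{moreau} replaces a convex function $f$ by a smooth one, $e_rf$. It can be quadratic even when $f$ takes infinite values, as the indicator function of a point shows. Planiden and Wang \cite[Theorem 4.50]{pw} proved that the convex functions with quadratic envelopes are precisely the generalized linear-quadratic ones, in which a linear relation takes the place of the matrix, and they expressed $f$ through the coefficients of $e_rf$. A version of this equivalence for second-order epiderivatives appears in earlier work of Poliquin and Rockafellar \cite[Theorems 3.8 and 3.9]{pr}.

The proofs known to us pass through Fenchel conjugation. That of \cite{pw} combines the rule $(e_rf)^*=f^*+\frac{1}{2r}\|\cdot\|^2$, the biconjugation theorem, and a formula for the conjugate of the quadratic form of a maximally monotone symmetric linear relation. The last of these is in turn derived from a subdifferential formula and a separation theorem. One can shorten this route by quoting Rockafellar's result that partial quadratic convex functions are closed under conjugation \cite[pp.~108--109]{rock}, but that result and biconjugation then carry the proof. The more recent argument of Ouyang and Milzarek \cite[Appendix A.1]{om}, in the setting of \cite{pr}, also conjugates twice.

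None of these tools is needed. For a quadratic function $Q$, consider the gap
$$f(y)+\frac r2\|x-y\|^2-Q(x).$$
The equation $e_rf=Q$ says that its infimum over $y$ is zero for each $x$. We vary $x$ instead: whatever $f$ may be, the gap is a quadratic polynomial in $x$ whose gradient and Hessian do not involve $f$. Its Taylor expansion gives
\begin{enumerate}
\item[(i)] the bound on the Hessian of $Q$ that decides whether $Q$ is an envelope;
\item[(ii)] the domain and the values of $f$;
\item[(iii)] the converse, that the function so found has envelope $Q$.
\end{enumerate}
Our contribution is this proof. The theorem is that of \cite{pw}, and the antecedents of the individual steps are recorded in Remark \ref{rem:credit}.

Definitions are given in Section \ref{sec:prelim}, and the theorem is proved in Section \ref{sec:main}. Section \ref{sec:app} deduces three companion results of \cite{pw}, none of which is used in the proof. Section \ref{sec:conc} is a brief summary.

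\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Functions map $\R^n$ to $\R\cup\{\infty\}$, and $\Gamma_0(\R^n)$ consists of those that are proper, convex and lower semicontinuous (lsc). We write $q=\frac12\|\cdot\|^2$, and $S_n$ and $S_n^+$ for the symmetric and the symmetric positive semidefinite $n\times n$ matrices. A \emph{quadratic function} is a polynomial of degree at most two. A number $r>0$ is fixed throughout, and the \emph{Moreau envelope} of $f$ is
$$e_rf(x)=\inf_{y\in\R^n}\{f(y)+rq(x-y)\}.$$
All inverses are set-valued: $\gra M^{-1}=\{(v,u):(u,v)\in\gra M\}$.

\subsection{Linear relations and their quadratic forms}

A \emph{linear relation} is an operator $M:\R^n\rightrightarrows\R^n$ whose graph is a subspace. It is \emph{symmetric} if $\langle u,v'\rangle=\langle u',v\rangle$ for all $(u,v),(u',v')\in\gra M$. An operator is \emph{monotone} if $\langle u-u',v-v'\rangle\geq0$ for any two points $(u,v),(u',v')$ of its graph; for a linear relation this means $\langle u,v\rangle\geq0$ on the graph. It is \emph{maximally monotone} if, in addition, it has no proper monotone extension.

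\begin{df}\label{df:glq}
Let $M$ be a linear relation such that $\langle u,v\rangle$ does not depend on the choice of $v\in Mu$. Put $q_M(u)=\frac12\langle u,v\rangle$ for $v\in Mu$, and $q_M(u)=\infty$ for $u\notin\dom M$. A function of the form
\begin{equation}\label{eq:glq}
f=q_M(\cdot-a)+\langle d,\cdot\rangle+\gamma,\qquad a,d\in\R^n,\ \gamma\in\R,
\end{equation}
is called \emph{generalized linear-quadratic}.
\end{df}

Every symmetric linear relation qualifies (take $u'=u$). We ask of $M$ only that \eqref{eq:glq} make sense, following \cite[Definition 4.3]{pw}. Theorem \ref{thm:main} shows that for convex $f$, requiring $M$ to be maximally monotone and symmetric gives the same class.

\begin{lem}\label{lem:form}
In Definition \ref{df:glq}, $q_M$ is an ordinary quadratic form on the subspace $\dom M$. The function $f$ is proper and lsc, and it is convex if and only if $M$ is monotone.
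\end{lem}
\begin{proof}
Choose a value of $M$ at each vector of a basis of $\dom M$, and extend to a linear map $S$. Then $Su\in Mu$, so $q_M(u)=\frac12\langle u,Su\rangle$ on $\dom M$. Subspaces are closed, quadratic forms are continuous, and a quadratic form is convex exactly when it is nonnegative.
\end{proof}

\section{Functions with quadratic Moreau envelopes on $\R^n$}\label{sec:main}

Given $A\in S_n$, $b\in\R^n$ and $c\in\R$, we write
\begin{equation}\label{eq:QPT}
Q=q_A+\langle b,\cdot\rangle+c,\qquad P=\Id-A/r,\qquad Tz=Pz-b/r.
\end{equation}
The function proposed in \cite{pw} as the solution of $e_rf=Q$ is
\begin{equation}\label{eq:g}
g=q_B(\cdot+b/r)+\langle b,\cdot\rangle+c+q(b)/r,\qquad B=(A^{-1}-\Id/r)^{-1}.
\end{equation}

\subsection{Properties of $B$ and $g$}

We first rewrite \eqref{eq:g} without inverses.

\begin{lem}\label{lem:B}
The operator $B$ is a symmetric linear relation, and the following hold.
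\begin{itemize}
\item[(i)] $\dom g=\ran T$, and $g(Tz)=Q(z)-rq(z-Tz)$ for all $z\in\R^n$.
\item[(ii)] $B$ is monotone if and only if the eigenvalues of $A$ lie in $[0,r]$, and then it is maximally monotone.
\end{itemize}
\end{lem}
\begin{proof}
The graph of $A^{-1}-\Id/r$ consists of the pairs $(Az,z-Az/r)$, so
\begin{equation}\label{eq:graB}
\gra B=\{(Pz,Az):z\in\R^n\}.
\end{equation}
This is a subspace, and $B$ is symmetric because $P$, $A$ and $PA=A-A^2/r$ are.

(i) By \eqref{eq:graB}, $\dom g=\ran P-b/r=\ran T$ and
$$g(Tz)=\tfrac12\langle Pz,Az\rangle+\langle b,Pz\rangle+c-q(b)/r=Q(z)-q(Az+b)/r.$$
Now use $Az+b=r(z-Tz)$.

(ii) By \eqref{eq:graB}, $B$ is monotone if and only if $PA\in S_n^+$, that is, $\lambda(1-\lambda/r)\geq0$ for each eigenvalue $\lambda$ of $A$. For maximality, suppose that $\langle u-Pz,v-Az\rangle\geq0$ for all $z$. At $z=u+v/r$ we have $u-Pz=-(v-Az)/r$, which forces $(u,v)=(Pz,Az)\in\gra B$.
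\end{proof}

\subsection{Solving the equation $e_rf=Q$}

The next proposition is the central step. It assumes convexity of neither $f$ nor $Q$.

\begin{prop}\label{prop:key}
Let $f$ be proper and lsc. Then $e_rf=Q$ if and only if $P\in S_n^+$ and $f=g$.
\end{prop}
\begin{proof}
Set $D(x,y)=q(x-y)+[f(y)-Q(x)]/r$. Then $e_rf=Q$ means that $\inf_yD(x,y)=0$ for all $x$, while by Lemma \ref{lem:B}(i), $f=g$ means that
\begin{equation}\label{eq:target}
\dom f\subseteq\ran T\qquad\mbox{and}\qquad D(z,Tz)=0\quad\forall z\in\R^n.
\end{equation}
For $y\in\dom f$, the function $D(\cdot,y)$ is quadratic, with gradient $Tz-y$ at $z$ and Hessian $P$. Hence
\begin{equation}\label{eq:taylor}
D(z+h,y)=D(z,y)+\langle Tz-y,h\rangle+q_P(h)\qquad\forall z,h\in\R^n.
\end{equation}

\noindent$(\Leftarrow)$ By \eqref{eq:target}, \eqref{eq:taylor} and $P\in S_n^+$,
$$\inf_yD(x,y)=\inf_zD(x,Tz)=\inf_zq_P(x-z)=0.$$

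\noindent$(\Rightarrow)$ Fix $z\in\R^n$ and let $y\in\dom f$. Since $D\geq0$, the right-hand side of \eqref{eq:taylor} is nonnegative for all $h$. Scaling $h$ shows that $P\in S_n^+$ and that $Tz-y$ is orthogonal to $\ker P$. Thus $y\in Tz+\ran P=\ran T$, which is the first half of \eqref{eq:target}.

Next, fix $t>0$ with $tq_P\leq q$. Taking $h=t(y-Tz)$ in \eqref{eq:taylor} gives
$$D(z,y)\geq2tq(y-Tz)-t^2q_P(y-Tz)\geq tq(y-Tz)\qquad\forall y\in\dom f.$$
Choose $y_k\in\dom f$ with $D(z,y_k)\to0$. Then $y_k\to Tz$, and lower semicontinuity yields $0\leq D(z,Tz)\leq\lim_kD(z,y_k)=0$.
\end{proof}

\subsection{The characterization}

\begin{thm}[Planiden--Wang]\label{thm:main}
A function $f\in\Gamma_0(\R^n)$ is generalized linear-quadratic if and only if $e_rf$ is quadratic. More precisely, for $A\in S_n$, $b\in\R^n$ and $c\in\R$ the following are equivalent:
\begin{itemize}
\item[(i)] $e_rf(x)=\frac12\langle x,Ax\rangle+\langle b,x\rangle+c$ for all $x\in\R^n$;
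\item[(ii)] $f(x)=q_{(A^{-1}-\Id/r)^{-1}}\left(x+\frac br\right)+\langle b,x\rangle+c+\frac1{2r}\|b\|^2$ for all $x\in\R^n$.
\end{itemize}
When they hold, the eigenvalues of $A$ lie in $[0,r]$, so that $e_rf$ is convex, and $(A^{-1}-\Id/r)^{-1}$ is a maximally monotone symmetric linear relation.
\end{thm}
\begin{proof}
Proposition \ref{prop:key} gives (i)$\Rightarrow$(ii). If (ii) holds, then $g=f$ is convex, so $B$ is monotone by Lemma \ref{lem:form}, and Lemma \ref{lem:B} gives the last assertion of the theorem. In particular $P\in S_n^+$, and (i) follows from Proposition \ref{prop:key}.

It remains to see that a convex function of the form \eqref{eq:glq} has a quadratic envelope. By Lemma \ref{lem:form}, $q_M+rq$ is a positive definite quadratic form on $\dom M$. Take a basis $u_1,\dots,u_m$ of $\dom M$ (possibly empty) such that $(q_M+rq)(\sum_is_iu_i)=\frac12\sum_is_i^2$. Substituting $y=a+\sum_is_iu_i$ in the definition of $e_rf$, we obtain
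\begin{align*}
e_rf(x)&=f(a)+rq(x-a)+\sum_{i=1}^m\inf_{s_i\in\R}\left\{\tfrac12s_i^2-s_i\langle u_i,r(x-a)-d\rangle\right\}\\
&=f(a)+rq(x-a)-\frac12\sum_{i=1}^m\langle u_i,r(x-a)-d\rangle^2,
\end{align*}
which is quadratic in $x$.
\end{proof}

\begin{rem}\label{rem:credit}
The steps above have familiar ancestors. The map $T=\Id-\nabla Q/r$ is Moreau's expression for the proximal mapping \cite{moreau}, and \eqref{eq:graB} is Minty's parametrization \cite{minty}. The choice $h=t(y-Tz)$ is an ordinary gradient step. The convergence of minimizing sequences that it yields is an instance of the link between differentiability and strong minima due to Asplund and Rockafellar \cite{ar}. That convexity of $f$ need not be assumed is to be expected from \cite{wang} and from Gribonval and Nikolova \cite[Theorem 4]{gn}, who relate the values of a possibly nonconvex function on the range of its proximal mapping to a potential of that mapping. The last computation is the usual completion of squares; see \cite{gac} for a similar treatment of linear proximal mappings.
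\end{rem}

\section{Applications}\label{sec:app}

\subsection{Nonexpansiveness}

The first corollary contains the criterion of \cite[Theorem 4.49]{pw}, whose matrix is our $A/r$. We keep the notation \eqref{eq:QPT} and \eqref{eq:g}.

\begin{cor}\label{cor:nonexp}
Let $A\in S_n^+$. Then $Q=e_rf$ for some proper lsc function $f$ if and only if $A/r$ is nonexpansive. In that case $f$ is unique: it is the convex generalized linear-quadratic function $g$.
\end{cor}
\begin{proof}
For $A\in S_n^+$, nonexpansiveness of $A/r$ and the condition $P\in S_n^+$ both say that the eigenvalues of $A$ lie in $[0,r]$. In that case $g\in\Gamma_0(\R^n)$ by Lemmas \ref{lem:form} and \ref{lem:B}. Apply Proposition \ref{prop:key}.
\end{proof}

\begin{rem}
If $A=r\Id$, then $g$ equals $c-q(b)/r$ at $-b/r$ and $\infty$ elsewhere. If $b=Pw$ for some $w$, expanding \eqref{eq:g} by means of \eqref{eq:graB} gives
$$g=q_B+\langle w,\cdot\rangle+c+\langle b,w\rangle/(2r).$$
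These are the two forms displayed in \cite[Theorem 4.49]{pw}, with the constant in the first corrected. When $b\notin\ran P$, the domain of $g$ misses the origin, so the translation in \eqref{eq:g} cannot be removed.
\end{rem}

\subsection{The envelope in terms of the relation}

The formula of \cite[Theorem 4.46]{pw}, which is a step in the original proof, now comes out as a consequence.

\begin{cor}
Let $M$ be a maximally monotone symmetric linear relation, and let $f=rq_M(\cdot-a)+\langle d,\cdot\rangle+\gamma$. Then $N=(\Id+M^{-1})^{-1}$ belongs to $S_n$, and
$$e_rf(x)=rq_N(x-a-d/r)+\langle d,x\rangle-q(d)/r+\gamma\qquad\forall x\in\R^n.$$
\end{cor}
\begin{proof}
We begin with the linear case of Minty's theorem \cite{minty}. Since $\gra N=\{(u+v,v):(u,v)\in\gra M\}$, the relation $N$ is linear and symmetric. It is single-valued, because $u+v=0$ implies $0\leq\langle u,v\rangle=-\|v\|^2$. If $w$ is orthogonal to $\dom N$, then
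$$\langle w-u,w-v\rangle=\|w\|^2+\langle u,v\rangle\geq0\qquad\forall(u,v)\in\gra M.$$
By maximality $(w,w)\in\gra M$, so $2w\in\dom N$ and $w=0$. Hence $N\in S_n$.

For $A=rN$, \eqref{eq:graB} reads $B=rM$. Since $rq_M\in\Gamma_0(\R^n)$, Theorem \ref{thm:main} with $b=0$ and $c=0$ gives $e_r(rq_M)=rq_N$. To finish, take the infimum over $y$ in the identity
\[
f(y)+rq(x-y)=rq_M(y-a)+rq(x-d/r-y)+\langle d,x\rangle-q(d)/r+\gamma.\qedhere
\]
\end{proof}

\subsection{Epigraphical limits}

A sequence of functions \emph{epiconverges} to $f$ if its epigraphs converge to that of $f$ in the Painlev\'e--Kuratowski sense. We recover \cite[Proposition 5.7(i)]{pw} with the help of the following fact, the only external result used in this note.

\begin{fact}\label{fact:epi}\emph{\cite[Proposition 7.4, Theorems 7.17 and 7.37]{rw}}
If $f_k\in\Gamma_0(\R^n)$ epiconverge to a proper function $f$, then $f\in\Gamma_0(\R^n)$ and $e_rf_k\to e_rf$ pointwise, the limit being finite everywhere.
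\end{fact}

\begin{cor}
If convex generalized linear-quadratic functions $f_k$ epiconverge to a proper function $f$, then $f$ has the form \eqref{eq:glq} with $M$ maximally monotone and symmetric.
\end{cor}
\begin{proof}
Each $e_rf_k$ is quadratic by Theorem \ref{thm:main}. The coefficients of a quadratic function depend linearly on its values at a fixed finite set of points, so by Fact \ref{fact:epi} those of $e_rf_k$ converge, and $e_rf$ is quadratic. Apply Theorem \ref{thm:main} to $f$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The characterization of Planiden and Wang, together with its explicit formula, was obtained from the expansion \eqref{eq:taylor} and a completion of squares. Conjugates, subdifferentials, separation theorems and the existence theorem for proximal points played no part. The same expansion showed that a quadratic function is the Moreau envelope of at most one proper lsc function, convex or not.

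\begin{thebibliography}{99}

\bibitem{ar} E. Asplund and R. T. Rockafellar. Gradients of convex functions. \emph{Trans. Amer. Math. Soc.}, 139:443--467, 1969.

\bibitem{gac} R. G. Gavaskar, C. D. Athalye, and K. N. Chaudhury. On plug-and-play regularization using linear denoisers. \emph{IEEE Trans. Image Process.}, 30:4802--4813, 2021. arXiv:2105.05177.

\bibitem{gn} R. Gribonval and M. Nikolova. A characterization of proximity operators. \emph{J. Math. Imaging Vision}, 62:773--789, 2020. arXiv:1807.04014.

\bibitem{minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{om} W. Ouyang and A. Milzarek. Variational properties of decomposable functions. Part I: Strict epi-calculus and applications. arXiv:2311.07267, 2023.

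\bibitem{pw} C. Planiden and X. Wang. Epi-convergence: the Moreau envelope and generalized linear-quadratic functions. \emph{J. Optim. Theory Appl.}, 177(1):21--63, 2018. Statements are cited as they appear in arXiv:1909.04848.

\bibitem{pr} R. A. Poliquin and R. T. Rockafellar. Generalized Hessian properties of regularized nonsmooth functions. \emph{SIAM J. Optim.}, 6(4):1121--1137, 1996.

\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, Princeton, 1970.

\bibitem{rw} R. T. Rockafellar and R. J-B Wets. \emph{Variational Analysis}. Springer, Berlin, 1998.

\bibitem{wang} X. Wang. On Chebyshev functions and Klee functions. \emph{J. Math. Anal. Appl.}, 368:293--310, 2010.

\end{thebibliography}
\end{document}
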